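# Non-Essential Semi-Infinite Vector Optimization Problems Need Not Be σ-Porous for Any Gauge

Claude

*Autonomous unpublished manuscript*

**Abstract:** Long, Peng, Sun and Li stated that, in the sense of Baire category, most semi-infinite vector optimization problems with naturally quasi cone-convex constraints on a compact convex set are essential. We show that category cannot be replaced by porosity. If the decision set has finite dimension at least two and the constraint cone is $\{0\}\times\mathbb R_+$, then the non-essential problems are not σ-porous, in the usual lower sense, for any gauge. If the decision set has more than one point, then every infinite-dimensional Banach space contains a constraint cone for which they are not even σ-upper porous. In contrast, they are σ-porous for real-valued constraints. They are also σ-porous among problems with cone-convex constraints, provided that the cone has interior points, or that the decision set is finite-dimensional and the index set is infinite. We also repair the proof of the category theorem.

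**Key words:** *semi-infinite vector optimization, essential problem, natural quasiconvexity, Baire category, σ-porous set*

**Mathematics Subject Classification:** *90C29; 90C34; 49K40; 54E52*

## 1 Introduction

The solution set of a semi-infinite vector optimization problem may change abruptly under small perturbations of the data. Chuong et al. [1] gave sufficient conditions for the semicontinuity of the Pareto solution mapping. Fan et al. [5] proved that stable problems are dense among convex semi-infinite vector problems. Long et al. [12] considered a much larger space of problems. Their data take values in Banach spaces, the objective need not be convex, and the constraints are only cone-lower semicontinuous and naturally quasi cone-convex in the sense of Tanaka [13]. Their main theorem says that the non-essential problems form a set of first category.

In scalar optimization, many category theorems have quantitative versions. These say that the exceptional set is σ-porous, that is, a countable union of sets having holes of radius proportional to $r$ within distance $r$ of each of their points. Deville and Revalski [3] proved this for ill-posed problems in variational principles. Ioffe et al. [10] proved it for unconstrained quasiconvex minimization and for convex programs with inequality constraints. Ioffe and Lucchetti [9] treated convex programs that also have equality constraints. Weaker versions allow holes of radius $\varphi(r)$ for a gauge $\varphi$; see Zajíček [14] and Dymond [4].

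It is therefore reasonable to ask whether the theorem of [12] has a quantitative version for some gauge, however small. We know of no earlier work on this question, and we show that the answer is negative. One example, with two decision variables and constraints in $\mathbb R^2$, excludes all gauges at once. A second example, with constraints in an infinite-dimensional space, excludes σ-upper porosity, where proportional holes are needed only along a sequence of scales. Both examples rest on the fact that natural quasiconvexity can force all nearby constraint systems to have a rigid form.

Section 2 fixes the notation and collects the tools. Section 3 proves the two rigidity results. Section 4 contains the two examples (Theorems 4.1 and 4.3) and positive results that delimit them (Theorem 4.5). The latter include a new proof of the category theorem of [12], whose original proof uses an incorrect lemma.

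## 2 Preliminaries

Let $A$ be a nonempty compact convex subset of a normed space and $T$ a nonempty compact Hausdorff space. Let $Y,Z$ be Banach spaces ordered by closed convex cones $C\subset Y$ and $K\subset Z$, where $\operatorname{int}C\ne\emptyset$ and $C\neq Y$. We study the problem

$$\operatorname{Min}_C f(x)\quad\text{s.t.}\quad g(x,t)\le_K b(t)\ \ (t\in T),\quad x\in A.$$

**Definition 2.1.** A bounded mapping $G:A\to Z$ is *admissible* if it is

(i) *$K$-lower semicontinuous*: $\operatorname{dist}(G(x)-G(x_0),K)\to0$ as $x\to x_0$, for every $x_0\in A$;

(ii) *naturally quasi $K$-convex*: for all $x,y\in A$ and $w\in[x,y]$ there is $\theta\in[0,1]$ with $G(w)\le_K\theta G(x)+(1-\theta)G(y)$.

Let $\Theta$ consist of the pairs $\sigma=(g,b)$ such that $g$ is bounded, each $g(\cdot,t)$ is admissible, $b$ is continuous, and the feasible set $F(\sigma)$ is nonempty. Let $M$ consist of the pairs $\pi=(f,\sigma)$ such that $\sigma\in\Theta$, $f:A\to Y$ is bounded, and both $f$ and $-f$ are $C$-lower semicontinuous. With supremum norms, put

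$$\rho(\sigma,\sigma')=\|g-g'\|+\|b-b'\|,\qquad \rho(\pi,\pi')=\|f-f'\|+\rho(\sigma,\sigma').$$

This is the space of [12]. Let $M_c\subset M$ be the closed subspace on which every $g(\cdot,t)$ is $K$-convex. Open balls are denoted by $B(\cdot,\cdot)$.

We write $G_t=g(\cdot,t)-b(t)$, so that $\sup_t\|G_t-G'_t\|\le\rho(\sigma,\sigma')$. When we construct a perturbation, we prescribe the new mappings $G'_t$ and keep $b$. Equality then holds.

The weakly efficient solution set is

$$\Gamma(\pi)=\{x\in F(\sigma): f(y)-f(x)\notin-\operatorname{int}C\ \text{ for all }y\in F(\sigma)\}.$$

The problem $\pi$ is *essential* if $\Gamma$ is lower semicontinuous at $\pi$. We denote by $\mathcal N$ the set of non-essential problems, and by $\mathcal D\supset\mathcal N$ the set where $\Gamma$ fails to be upper or lower semicontinuous.

**Lemma 2.2.** *The spaces $\Theta$, $M$ and $M_c$ are complete. The mapping $F$ has closed graph and is continuous at each point of a dense subset of $\Theta$.*

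*Proof.* The function $\operatorname{dist}(-G_t(x),K)$ is lower semicontinuous in $x$ and 1-Lipschitz in the data. Hence limits of feasible points are feasible for the limit data. Since $A$ is compact, consistency passes to uniform limits. So do cone-semicontinuity and, by taking a convergent subsequence of the weights $\theta$, natural quasiconvexity. This proves completeness and closedness of the graph.

Thus $F$ is upper semicontinuous with compact values. By Fort's theorem [7], such a mapping from a complete metric space to a metric space is continuous at each point of a dense $G_\delta$ set. □

Fix $e\in\operatorname{int}C$ such that $-e\le_C y\le_C e$ whenever $\|y\|\le1$. We use the standard scalarization [8]

$$\xi(y)=\min\{s\in\mathbb R:y\le_C se\}.$$

It is sublinear, $\xi(y+se)=\xi(y)+s$, and $\xi(y)<0$ exactly when $y\in-\operatorname{int}C$. It is 1-Lipschitz for the seminorm $|y|_e=\max\{\xi(y),\xi(-y)\}\le\|y\|$. Every objective $f$ is continuous, hence uniformly continuous, for this seminorm. In particular, $\Gamma(\pi)$ is closed.

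**Lemma 2.3.** *If $x\in F(\sigma)$, then $\xi(f(\cdot)-f(x))$ attains a nonpositive minimum on $F(\sigma)$, and every minimizer belongs to $\Gamma(\pi)$.*

*Proof.* The function is continuous and vanishes at $x$. For a minimizer $\hat x$ and $y\in F(\sigma)$, sublinearity gives $\xi(f(y)-f(\hat x))\ge\xi(f(y)-f(x))-\xi(f(\hat x)-f(x))\ge0$. □

**Definition 2.4.** A *gauge* is a function $\varphi$ on $(0,\infty)$ with $0<\varphi(r)\le r$. A set $E\subset M$ is

(i) *$\varphi$-porous* if there is $r_0>0$ such that, for all $\pi\in E$ and $r\in(0,r_0)$, some $\pi'\in M$ satisfies $\rho(\pi,\pi')\le r$ and $B(\pi',\varphi(r))\cap E=\emptyset$;

(ii) *porous* if it is $\varphi$-porous for a gauge $\varphi(r)=cr$;

(iii) *upper porous at $\pi$* if there are $c>0$ and $\pi_k\to\pi$, $\pi_k\ne\pi$, with $B(\pi_k,c\rho(\pi_k,\pi))\cap E=\emptyset$, and *upper porous* if this holds at every $\pi\in E$.

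The prefix σ denotes countable unions. The same definitions apply in $M_c$.

A σ-porous set is σ-upper porous, and it is σ-$\varphi$-porous for $\varphi(r)=\min\{r,r^2\}$. The following lemma is a form of Foran's lemma [6, 14].

**Lemma 2.5.** *Let $O\subset M$ be open and let $\mathcal S$ be a family of closed sets meeting $O$. Suppose that, whenever an open set $V\subset O$ meets $S\in\mathcal S$, there is $S^*\in\mathcal S$ such that $S^*\subset S$, $S^*\cap V\neq\emptyset$, and $S$ is upper porous at no point of $S^*\cap V$. Then $S\cap O$ is not σ-upper porous for any $S\in\mathcal S$.*

*Proof.* Let $E_1,E_2,\dots$ be upper porous. Start with $S_0=S$ and $V_0=O$, and suppose that $V_{i-1}$ meets $S_{i-1}$.

If $V_{i-1}\setminus\overline{E_i}$ meets $S_{i-1}$, put $S_i=S_{i-1}$ and $V=V_{i-1}\setminus\overline{E_i}$. Otherwise $S_{i-1}\cap V_{i-1}\subset\overline{E_i}$, so $S_{i-1}$ is upper porous at every point of $E_i\cap V_{i-1}$. In that case put $V=V_{i-1}$ and $S_i=S_{i-1}^*$.

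In both cases $S_i\cap V$ is nonempty and misses $E_i$. Let $V_i$ be a ball centered in $S_i$, of radius less than $1/i$, with closure in $V$. By completeness, the sets $S_i\cap V_i$ have a common point. It lies in $S\cap O$ and in no $E_i$. □

## 3 Rigidity of the Feasible Set Mapping

We first note that Lemma 3.4 and Theorem 4.2 of [12] cannot be used. They assert that $F$ is everywhere lower semicontinuous and that $\Gamma$ is everywhere upper semicontinuous.

**Example 3.1.** Let $A=[0,1]$, $Y=Z=\mathbb R$, $C=K=\mathbb R_+$ and $f(x)=-x$. For $G_t=0$ we have $F=[0,1]$ and $\Gamma=\{1\}$. For $G_t(x)=x/k$, $k\in\mathbb N$, we have $F=\Gamma=\{0\}$. Hence both assertions fail.

We now describe two open sets of constraint systems.

**Setting I.** The set $A$ has finite dimension $n\ge2$, and

$$K=\{z\in Z:\lambda_1(z)=0,\ \lambda_2(z)\ge0\},\tag{3.1}$$

where $\lambda_1,\lambda_2\in Z^*$ are linearly independent. We take them of norm one and choose $z_1,z_2\in Z$ with $\lambda_i(z_j)=\delta_{ij}$.

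Identify the affine hull of $A$ with $\mathbb R^n$, with the maximum norm $|\cdot|$, in such a way that $[-10,10]^n\subset A$. Write $x=(x_1,x')$ and $\Omega=[-1,1]\times[-3,3]^{n-1}$. Fix $t_0\in T$ and $R\ge1+\max_A x_2$. Define $\sigma^0\in\Theta$ by $b=0$ and

$$G_{t_0}(x)=x_1z_1+(x_2-R)z_2,\qquad G_t(x)=\begin{cases}-2z_2,&x=0,\\-z_2,&x\ne0,\end{cases}\quad(t\ne t_0).$$

Let $\Theta_0=B(\sigma^0,1/20)$. For $\sigma\in\Theta_0$ put $h=\lambda_1\circ G_{t_0}$ and $u=\lambda_2\circ G_{t_0}+R$. Then

$$|h(x)-x_1|<1/20,\qquad |u(x)-x_2|<1/20\qquad(x\in A).\tag{3.2}$$

The next lemma shows that an inactive inequality forces a uniform Lipschitz bound on the equality constraint. The phenomenon that quasiconvexity of sums forces regularity is known from Debreu and Koopmans [2], although we do not use their results.

**Lemma 3.2.** *In Setting I, the following hold for $\sigma\in\Theta_0$.*

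(i) *All constraints other than $h(x)=0$ hold throughout $A$. Thus $F(\sigma)=h^{-1}(0)$.*

(ii) *$F(\sigma)\cap\Omega$ is a graph $x_1=a(\sigma,x')$, where $a$ is continuous on $\Theta_0\times[-3,3]^{n-1}$.*

(iii) *$h$ is 200-Lipschitz on $\Omega$.*

*Proof.* (i) Clearly $\lambda_2\circ G_t<0$ for all $t$. Since $\lambda_1$ vanishes on $K$, each $h_t=\lambda_1\circ G_t$ is continuous.

Let $t\ne t_0$ and suppose that $h_t(y)\ne h_t(0)$. For $s\in(0,1)$ choose $\theta_s$ with $G_t(sy)\le_K\theta_sG_t(0)+(1-\theta_s)G_t(y)$. Applying $\lambda_1$ gives an equality, so $\theta_s\to1$ as $s\to0$. Applying $\lambda_2$ and passing to the limit gives $-1-1/20\le-2+1/20$, which is absurd. Hence $h_t$ is constant, and it is zero because $F(\sigma)\neq\emptyset$.

(ii) The functions $h$, $-h$ and $u+ch$, $c\in\mathbb R$, are quasiconvex. If $v$ is quasiconvex and $v(x-d)<v(x)$, then $v(x+sd)\ge v(x)$ for all $s\ge0$ with $x+sd\in A$. By (3.2), this gives the following monotonicity properties on $[-9,9]^n$, where omitted coordinates are zero:

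- $h$ is nondecreasing in every direction $d$ with $d_1=|d|=1$;
- $u-h/2$ is nondecreasing in the direction $(1,1)$, and $u-2h$ in the direction $(-1,-1)$;
- $u+h/4$ is nondecreasing in the direction $(1,0)$, and $u-h/4$ in the direction $(-1,0)$.

Fix $x_3,\dots,x_n\in[-3,3]$ and work in the plane of $x_1$ and $y=x_2$. For $|s|\le2$, the set $L_s=\{h=s,\ |y|\le5\}$ is convex, lies in $\{|x_1-s|<1/20\}$, and contains a point at every height $y\in[-5,5]$.

If $L_s$ contained two points of equal height, it would have nonempty interior. On this interior $u$ would be constant in the directions $(1,0)$ and $(1,1)$, hence constant, contrary to (3.2). So $L_s$ is the graph $x_1=a_s(y)$ of an affine function whose slope has modulus less than $1/100$. Taking $s=0$ gives the function $a$. It is continuous because it is bounded and $F$ has closed graph.

(iii) Let $-2\le s<s'\le2$ with $\delta=s'-s\le1$. The width $\omega=a_{s'}-a_s$ is positive and affine on $[-5,5]$. If $W$ is its maximum, then $\omega\ge W/5$ on $[-3,3]$.

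Start at the point of $L_s$ of height $0$. Move in the direction $(1,1)$ to $L_{s'}$, and then in the direction $(-1,0)$ back to $L_s$. This step raises the height by a positive amount not exceeding $\min\{1.1,\,2W\}$. By the monotonicity of $u-h/2$ and $u-h/4$, it raises $u$ by at least $\delta/2-\delta/4=\delta/4$.

Repeat the step until the height first exceeds $1$. This happens after a finite number $k$ of steps, since $u$ is bounded. Then $1<2kW$, while (3.2) gives $k\delta/4\le2.2$. Hence

$$\delta\le20W\le100\,\omega(y)\qquad(|y|\le3).\tag{3.3}$$

Now let $x,w\in\Omega$ with $0<\eta=|x-w|\le1/4$, and put $x^+=x+(2\eta,0,\dots,0)$. The vector $d=x^+-w$ satisfies $d_1=|d|$, so $h(w)\le h(x^+)$. By (3.2) and (3.3), $h(x^+)\le h(x)+200\eta$. Symmetry and the convexity of $\Omega$ give (iii). □

**Setting II.** The set $A$ contains distinct points $p,q$, and $Z$ is infinite-dimensional. Then $Z$ contains a normalized basic sequence $(z_n)_{n\ge0}$ [11, Theorem 1.a.5]. Extend its coefficient functionals to $z_n^*\in Z^*$ with $\beta=\sup_n\|z_n^*\|<\infty$. Put

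$$K=\Big\{\sum_{n\ge0}2^{-n}a_nz_n:\ a_0\ge a_1\ge\dots\ge0\Big\}.\tag{3.4}$$

This is a pointed convex cone, and it is closed by dominated convergence. Define

$$s_n=2^nz_n^*,\qquad\tau_n=s_n-s_{n+1},\qquad v_n=\sum_{i\le n}2^{-i}z_i,\qquad P_Nz=\sum_{n\le N}z_n^*(z)z_n.$$

The functionals $s_n$ and $\tau_n$ are nonnegative on $K$. We have $v_n\in K$, $\|v_n\|\le2$ and $\tau_n(v_m)=\delta_{nm}$. Since $P_NK\subset K$, composition with $P_N$ preserves admissibility. Moreover,

$$\|z-P_Nz\|\le2^{-N}s_N(z)\le 2^{-N}s_0(z)\qquad(z\in K).\tag{3.5}$$

For $\sigma\in\Theta$ write $G_t=J_t-c_t$, where $c_t=-G_t(p)$ and $J_t(p)=0$. Let $\Theta_1$ be the open set of systems with $\inf\{s_0(J_t(x)):t\in T,\ x\ne p\}>0$.

**Lemma 3.3.** *In Setting II, let $\sigma\in\Theta_1$. Then $J_t(x)\in K$ and $c_t\in K$ for all $t$ and $x$. Moreover, $\sigma$ is a limit of systems $\sigma'\in\Theta$ with $F(\sigma')=\{p\}$.*

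*Proof.* Let $x\ne p$. For $w\in(p,x]$ we have $J_t(w)\le_K\theta_wJ_t(x)$ with $\theta_w\in[0,1]$. Applying $s_0$ shows that $\theta_w$ is bounded away from zero. As $w\to p$,

$$\theta_w\operatorname{dist}(J_t(x),K)\le\operatorname{dist}(J_t(w),K)\to0.$$

Hence $J_t(x)\in K$. Taking $x$ feasible gives $c_t=J_t(x)-G_t(x)\in K$.

Put $G'_t=P_NG_t+N^{-1}\mathbf 1_{A\setminus\{p\}}v_{N+1}$. By (3.5), $G'_t\to G_t$ uniformly in $x$ and $t$ as $N\to\infty$. Each $G'_t$ is $K$-lower semicontinuous. If neither endpoint of a segment is $p$, the weight $\theta$ for $G_t$ also works for $G'_t$. If $w\in[p,y]$ and $y\ne p$, then $G_t(w)\le_KG_t(y)$ by the first part, and so $G'_t(w)\le_KG'_t(y)$. Thus $G'_t$ is admissible.

Finally, $-G'_t(p)=P_Nc_t\in K$, whereas $s_{N+1}(G'_t(x))>0$ for $x\ne p$. So the feasible set is $\{p\}$. □

## 4 The Size of the Set of Non-Essential Problems

We begin with the main result. It applies in particular to $Z=\mathbb R^2$ and $K=\{0\}\times\mathbb R_+$.

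**Theorem 4.1.** *Let $2\le\dim A<\infty$ and let $K$ be given by (3.1). Then, for any $T$, $Y$ and $C$ as in Section 2, there is no gauge $\varphi$ for which $\mathcal N$ is σ-$\varphi$-porous in $M$.*

*Proof.* We use Setting I and proceed in three steps.

*Step 1: a set of non-essential problems.* Let $p=(2,0,\dots,0)\in\mathbb R^{n-1}$, and define

$$A_1=\{x\in\Omega:|x'-p|\le1\},\qquad A_2=\{x\in\Omega:|x'+p|\le1\},$$

$$f^0(x)=\min\{1,|x'-p|,|x'+p|\}\,e,\qquad O=\{(f,\sigma)\in M:\|f-f^0\|<1/4,\ \sigma\in\Theta_0\}.$$

Let $\pi\in O$. If $x$ is feasible and lies outside $\operatorname{int}A_1\cup\operatorname{int}A_2$, then $f^0(x)=e$. The feasible point $y=(a(\sigma,p),p)$ then satisfies $\xi(f(y)-f(x))\le-1/2$. Therefore

$$\Gamma(\pi)\subset\operatorname{int}A_1\cup\operatorname{int}A_2.\tag{4.1}$$

Put

$$\mu(x,\pi)=\min_{y\in F(\sigma)\cap A_2}\xi(f(y)-f(x)),\qquad\Delta(\pi)=\max_{x\in F(\sigma)\cap A_1}\mu(x,\pi).$$

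By Lemma 3.2(ii), these functions are continuous on $A\times O$ and $O$, respectively. The set $\Sigma=\{\pi\in O:\Delta(\pi)=0\}$ contains $(f^0,\sigma^0)$ and is closed in $O$. Hence it is a nonempty Baire space.

We claim that $\Sigma\subset\mathcal N$. Let $\pi\in\Sigma$, and let $x^*$ attain the maximum defining $\Delta(\pi)$. If $x^*\notin\Gamma(\pi)$, Lemma 2.3 gives $\hat x\in\Gamma(\pi)$ with $\xi(f(\hat x)-f(x^*))<0$. Then $\hat x\notin A_2$, because $\mu(x^*,\pi)=0$. In either case, (4.1) shows that $\Gamma(\pi)$ meets $\operatorname{int}A_1$.

Let $\chi:A\to[0,1]$ be continuous, with $\chi=0$ on $A_1$ and $\chi=1$ on $A_2$. For small $\varepsilon>0$ we have $\Delta(f-\varepsilon\chi e,\sigma)=-\varepsilon$, so this problem has no solution in $A_1$. The claim follows.

*Step 2: a perturbation of the objective.* Suppose that $\Sigma$ is σ-$\varphi$-porous. By Baire's theorem, there are a $\varphi$-porous set $E$, with constant $r_0$, and an open set $V\subset O$ such that

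$$\emptyset\ne\Sigma\cap V\subset\overline E.\tag{4.2}$$

Take $\pi\in\Sigma\cap V$, a point $x^*$ as above, and $\varepsilon\in(0,1)$ with $B(\pi,(3\|e\|+4)\varepsilon)\subset V$. By continuity, there are a neighborhood $U$ of $x^*$ in $A_1$ and a positive $r<\min\{\varepsilon,r_0\}$ such that every $\pi'=(f',\sigma')\in B(\pi,4r)$ satisfies

$$F(\sigma')\cap U\ne\emptyset,\qquad\mu(\cdot,\pi')>-\varepsilon\ \text{ on }U,\qquad\Delta(\pi')<\varepsilon.\tag{4.3}$$

Put $\delta=\varphi(r)/(2\|z_1\|)<1$. Choose a finite $(\delta/200)$-net $D\subset U$ of $U$, and then $\eta\in(0,1)$ with $400\,\eta\operatorname{card}D<2\delta$. Let $\zeta(x)=\max\{0,1-\operatorname{dist}(x,D)/\eta\}$. This function vanishes on $A_2$. The translation

$$\Phi(f',\sigma')=(f'-\varepsilon(\chi+2\zeta)e,\ \sigma')$$

is a bijective isometry of $M$, and it maps $B(\pi,4r)$ into $V$.

*Step 3: there are no holes near $\Phi\pi$.* We show that

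$$\operatorname{dist}(\pi'',\Sigma\cap V)\le\varphi(r)/2\qquad\text{for all }\pi''\in B(\Phi\pi,3r).\tag{4.4}$$

Write $\pi''=\Phi\pi'$ with $\pi'=(f',\sigma')\in B(\pi,3r)$, and put $h'=\lambda_1\circ G'_{t_0}$. For $|s|\le\delta$, obtain $\pi'_s$ from $\pi'$ by replacing $G'_{t_0}$ with $G'_{t_0}-sz_1$. By Lemma 3.2(i) and (3.2), its feasible set is $\{h'=s\}$ and is nonempty. Also $\rho(\pi'_s,\pi')\le\varphi(r)/2$, so (4.3) applies to $\pi'_s$. For $x\in A_1$ we have

$$\mu(x,\Phi\pi'_s)=\mu(x,\pi'_s)-\varepsilon+2\varepsilon\zeta(x).$$

Since $h'$ vanishes somewhere in $U$, Lemma 3.2(iii) gives $d\in D$ with $|h'(d)|\le\delta$. For $s=h'(d)$ the point $d$ is feasible and $\zeta(d)=1$. Hence $\Delta(\Phi\pi'_s)>0$.

On the other hand, $h'$ maps $\{x\in A_1:\zeta(x)>0\}$ into a union of $\operatorname{card}D$ intervals of length $400\eta$. Some $s\in[-\delta,\delta]$ lies outside this union. For this $s$ we get $\Delta(\Phi\pi'_s)=\Delta(\pi'_s)-\varepsilon<0$.

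By the intermediate value theorem, $\Phi\pi'_s\in\Sigma\cap V$ for some $|s|\le\delta$. This proves (4.4).

By (4.2) and (4.4), there is $\pi_1\in E\cap B(\Phi\pi,r)$. Porosity gives $\pi_2$ with $\rho(\pi_1,\pi_2)\le r$ and $B(\pi_2,\varphi(r))\cap E=\emptyset$. By (4.4) this ball meets $\Sigma\cap V$, and by (4.2) it then meets $E$. This is a contradiction. □

**Remark 4.2.** If $T$ is a singleton, then $\sigma^0$ is affine and the whole proof can be carried out in $M_c$. For larger $T$, the example uses the discontinuous constraints that the space of [12] permits.

The next theorem concerns upper porosity.

**Theorem 4.3.** *Suppose that $A$ has more than one point and that $Z$ is infinite-dimensional. Let $K$ be the cone (3.4). Then, for any $T$, $Y$ and $C$ as in Section 2, the set of problems at which $\Gamma$ is neither upper nor lower semicontinuous is not σ-upper porous in $M$. In particular, $\mathcal N$ is not σ-upper porous.*

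*Proof.* We use Setting II. Let

$$O=\{(f,\sigma)\in M:\sigma\in\Theta_1,\ \xi(f(q)-f(p))<0\}.$$

Consider pairs of positive sequences $(\alpha,\eta)$ such that $\eta_n\le\alpha_n$ and $\sum_nR^n\alpha_n<\infty$ for every $R>0$. Each pair defines a closed set

$$S(\alpha,\eta)=\{\pi\in M:\ \tau_n(c_t)\ge\alpha_n\text{ and }s_n(J_t(x))\le\eta_n\ \text{ for all }n,t,x\}.$$

Let $\mathcal S$ consist of those sets that meet $O$. This family is nonempty: take $\alpha_n=\eta_n=2^{-n^2}$, $c_t=\sum_n\alpha_nv_n$, $J_t=\mathbf 1_{A\setminus\{p\}}v_0$ and $f(x)=\|x-q\|e$.

Let $\pi\in S(\alpha,\eta)\cap O$. By Lemma 3.3,

$$\tau_n(c_t-J_t(x))\ge\alpha_n-\eta_n\ge0,\qquad s_n(c_t-J_t(x))\ge-\eta_n\to0.$$

Hence $c_t-J_t(x)\in K$. So $F(\sigma)=A$ and $\emptyset\ne\Gamma(\pi)\subset A\setminus\{p\}$. By Lemma 3.3, $\Gamma=\{p\}$ at problems arbitrarily close to $\pi$. Thus both semicontinuity properties fail at $\pi$, and it remains to verify the hypothesis of Lemma 2.5.

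Let $S=S(\alpha,\eta)$ meet an open set $V\subset O$, and take a problem in $S\cap V$. Put $\gamma_n=4^n\sum_{i\ge n}\alpha_i$. Then $\sum_nR^n\gamma_n<\infty$ for every $R>0$. Replace $c_t$ by $c_t+\varepsilon\sum_n\gamma_nv_n$ and $J_t$ by $(1-\varepsilon)P_NJ_t$. The point $p$ remains feasible. For small $\varepsilon\in(0,1)$ and large $N$, the new problem lies in $V$. It also lies in $S^*=S(\alpha^*,\eta^*)\subset S$, where $L=3\beta$ and

$$\alpha_n^*=\alpha_n+\varepsilon\gamma_n,\qquad\eta_n^*=\begin{cases}(1-\varepsilon)\eta_n,&n\le N,\\[1mm]\dfrac{\min\{\eta_0,\dots,\eta_{2n+2}\}}{(1+L)2^{n+1}},&n>N.\end{cases}$$

Hence $S^*\in\mathcal S$ and $S^*\cap V\neq\emptyset$.

Now let $\pi\in S^*\cap V$ be arbitrary, and let $\pi'\in M$ with $r=\rho(\pi,\pi')>0$. We show that $\operatorname{dist}(\pi',S)=o(r)$ as $r\to0$. For small $r$ we have $\pi'\in O$, so $c'_t$ and $J'_t(x)$ belong to $K$. Moreover,

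$$\tau_n(c'_t)\ge\alpha_n^*-L2^nr,\qquad s_n(J'_t(x))\le\eta_n^*+L2^nr.\tag{4.5}$$

Let $l$ be the least index with $\varepsilon\gamma_l<L2^lr$, and let $m$ be the least index with $\eta_m^*\le r$. Both tend to infinity as $r\to0$, and we may assume that $m\ge N+2$.

Put $c''_t=c'_t+\sum_{n\ge l}\alpha_nv_n\in K$. Then $\tau_n(c''_t)\ge\alpha_n$ for all $n$. This follows from (4.5) if $n<l$, and from $c'_t\in K$ if $n\ge l$. Also

$$\|c''_t-c'_t\|\le2\cdot4^{-l}\gamma_l\le(2L/\varepsilon)\,2^{-l}r.$$

Put $J''_t=P_{2m}J'_t$. We check that $s_n(J''_t(x))\le\eta_n$, which is trivial for $n>2m$. For $n\le N$ it follows from (4.5) when $r$ is small. For $N<n<m$ we have $r<\eta_n^*$, so $s_n(J'_t(x))\le(1+L2^n)\eta^*_n\le\eta_n$. For $m\le n\le2m$, the inclusion $J'_t(x)\in K$ gives

$$s_n(J'_t(x))\le s_m(J'_t(x))\le(1+L)2^mr<(1+L)2^m\eta^*_{m-1}\le\eta_n.$$

By (3.5), the same estimate yields $\|J''_t-J'_t\|\le(1+L)2^{-m}r$.

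The mappings $J''_t-c''_t$ are admissible, and $p$ is feasible for them. Together with the objective of $\pi'$, they define a problem in $S$ at distance $o(r)$ from $\pi'$. Hence $S$ is not upper porous at $\pi$, and Lemma 2.5 applies. □

We turn to positive results. Fix a countable family of pairs $Q\subset U$ of subsets of $A$, with $Q$ nonempty and closed and $U$ open. We choose it so that, for every $x\in A$ and every neighborhood of $x$, some pair has $x\in\operatorname{int}_AQ$ and $U$ inside that neighborhood. Since $A$ is compact and $\Gamma$ has closed values, $\mathcal D$ is covered by the sets

$$E(Q,U)=\overline{\{\pi:\Gamma(\pi)\cap Q\ne\emptyset\}}\cap\overline{\{\pi:\Gamma(\pi)\cap U=\emptyset\}}.$$

Fix a pair. We may assume that $U\neq A$, since otherwise $E(Q,U)$ is empty. Call a set of problems *decisive* if either $\Gamma$ meets $U$ at all its points, or $\Gamma$ misses $Q$ at all its points. An open decisive set is disjoint from $E(Q,U)$.

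Let $\chi:A\to[0,1]$ now be continuous, with $\chi=1$ on $Q$ and $\chi=0$ outside $U$. Given an objective $f$ and $r>0$, write $x\approx y$ if

$$|f(x)-f(y)|_e<r/16\quad\text{and}\quad|\chi(x)-\chi(y)|<1/8.$$

For subsets of $A$, write $S\approx S'$ if every point of either set is related in this way to a point of the other. The following lemma adapts the usual bump perturbation, as in [3].

**Lemma 4.4.** *Let $\sigma_1\in\Theta$ and $W\subset\Theta$, and suppose that $F(\sigma'')\approx F(\sigma_1)$ for all $\sigma''\in W$. Then, for one of the two objectives $f'=f\pm r\chi e$, the set $\{(f'',\sigma'')\in M:\|f''-f'\|<r/8,\ \sigma''\in W\}$ is decisive.*

*Proof.* Suppose first that some $\bar x\in\Gamma(f,\sigma_1)$ has $\chi(\bar x)\ge1/2$, and take the minus sign. Choose $y\in F(\sigma'')$ with $y\approx\bar x$. Every $x\in F(\sigma'')\setminus U$ is related to a point of $F(\sigma_1)$, so $\xi(f(x)-f(y))>-r/8$. Hence

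$$\xi(f''(x)-f''(y))>-r/8+3r/8-r/4=0.$$

By Lemma 2.3, $\Gamma(f'',\sigma'')$ meets $U$.

Otherwise take the plus sign, and let $x\in F(\sigma'')\cap Q$. Choose $x_1\in F(\sigma_1)$ with $x_1\approx x$. Lemma 2.3 gives $y_1\in\Gamma(f,\sigma_1)$ with $\xi(f(y_1)-f(x_1))\le0$. Choose $y\in F(\sigma'')$ with $y\approx y_1$. Then $\chi(y)<5/8$, so

$$\xi(f''(y)-f''(x))<r/8-3r/8+r/4=0.$$

Thus $x\notin\Gamma(f'',\sigma'')$. □

**Theorem 4.5.**

(i) *The set $\mathcal D$ is always of first category in $M$.*

(ii) *If $\dim Z=1$, then $\mathcal D$ is σ-porous.*

(iii) *If $\operatorname{int}K\ne\emptyset$ and $\dim Y=m<\infty$, then $\mathcal D$ is σ-$\varphi$-porous for $\varphi(r)=\min\{r,r^{m+2}\}$.*

(iv) *Suppose that $\operatorname{int}K\neq\emptyset$, or that $\dim A<\infty$ and $T$ is infinite. Then the discontinuity points of $\Gamma|_{M_c}$ form a σ-porous subset of $M_c$.*

*Proof.* Let $\pi=(f,\sigma)$ and $0<r\le1$. When $\operatorname{int}K\neq\emptyset$, fix $k^0\in K$ such that $-k^0\le_Kz\le_Kk^0$ for $\|z\|\le1$.

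(i) By Lemma 2.2, $F$ has a continuity point $\sigma_1$ within $r$ of $\sigma$. Lemma 4.4 applies to a small ball $W$ about $\sigma_1$. Since $r$ is arbitrary, $E(Q,U)$ is nowhere dense.

(ii) We may assume that $Z=\mathbb R$ and that $K$ is $\mathbb R$, $\mathbb R_+$ or $\{0\}$. We find $\sigma'$ within $2r$ of $\sigma$ such that Lemma 4.4 applies to $W=B(\sigma',r/2)$. This gives a decisive ball of radius $r/8$ with center within $(2+\|e\|)r$ of $\pi$, so $E(Q,U)$ is porous.

If $K=\mathbb R$, then $F$ is constant. If $K=\mathbb R_+$, put $G'_t=G_t-r$ where $G_t\le0$, and $G'_t=G_t+r$ elsewhere. These functions are lower semicontinuous and quasiconvex, and $F=F(\sigma)$ on $W$.

If $K=\{0\}$, admissible functions are those that are continuous and monotone on every segment. Take a continuity point $\sigma_1$ of $F$ within $r$ of $\sigma$, and denote its functions by $G_t$. Choose $\eta>0$ such that $F(\hat\sigma)\approx F(\sigma_1)$ whenever $\rho(\hat\sigma,\sigma_1)\le2\eta$. With $\kappa(s)=\max\{-1,\min\{1,s\}\}$, put $G'_t=G_t+r\kappa(G_t/\eta)$. For $\sigma''\in W$ define

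$$\hat G_t=\big[G_t-\eta\kappa(G_t/\eta)\big]+\eta\kappa(2G''_t/r).$$

Both summands are continuous and monotone on segments. The second takes its largest possible value $\eta$ wherever the first is positive, and its smallest possible value $-\eta$ wherever the first is negative. Hence, on any segment where the first is nonconstant, both are monotone in the same direction. So $\hat G_t$ is admissible. It has the same zeros as $G''_t$, and $|\hat G_t-G_t|\le2\eta$. Therefore $F(\sigma'')=F(\hat\sigma)\approx F(\sigma_1)$.

(iii) Let $\|f\|\le R$, where $R\in\mathbb N$. Partition $A$ into fewer than $\nu$ classes of mutually related points, where $\nu\le cr^{-m}$ and $c$ depends only on $R$ and $Y$. Let $F_s$ be the feasible set of the system $G_t-sk^0$, $s\geq 0$. These sets increase with $s$. Hence, for some $i<\nu$, the sets $F_{ir/\nu}$ and $F_{(i+1)r/\nu}$ meet the same classes.

Let $\sigma_1$ correspond to $s=(i+1/2)r/\nu$. On $W=B(\sigma_1,r/(2\nu))$, every feasible set lies between these two sets. Lemma 4.4 gives a decisive ball of radius $\min\{r/8,r/(2\nu)\}$ with center within $(\|e\|+\|k^0\|)r$ of $\pi$. Since this radius is at least a constant multiple of $r^{m+1}$, the set $E(Q,U)\cap\{\|f\|\le R\}$ is $\varphi$-porous.

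(iv) We now form $E(Q,U)$ and all balls in $M_c$. By approximation, it suffices to treat problems $\pi$ having a solution $\bar x\in Q$. We need a decisive ball of radius $cr$ with center within $c'r$ of $\pi$, where $c,c'>0$ do not depend on $\pi$ or $r$. Let $\delta=\operatorname{dist}(Q,A\setminus U)>0$.

Suppose that $\operatorname{int}K\ne\emptyset$. Put

$$\psi(x)=2\|x-\bar x\|/\delta,\qquad f'=f+r\psi e,\qquad G'_t=G_t+r(\psi-1)k^0.$$

For $\pi''\in B(\pi',r/2)$ we have $\bar x\in F(\sigma'')$ and $F(\sigma'')\setminus U\subset F(\sigma)$. So $\xi(f''(x)-f''(\bar x))\ge2r-r>0$ on $F(\sigma'')\setminus U$. By Lemma 2.3, $\Gamma(\pi'')$ meets $U$.

Now suppose that $\operatorname{int}K=\emptyset$ and $T$ is infinite. Identify the affine hull of $A$ with $\mathbb R^n$, and measure $\delta$ in the Euclidean norm. We add affine mappings of size $O(r)$, vanishing at $\bar x$, to finitely many $G_t$. We do so in such a way that each $x\in A\setminus U$ satisfies

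$$\lambda(G'_t(x))\ge r\delta/(2\sqrt n)\tag{4.6}$$

for some $t$ and some norm-one functional $\lambda$ that is nonnegative on $K$. Then $F\subset U$ on the ball of radius $r\delta/(2\sqrt n)$ about the new problem, so this ball is decisive.

*Case 1: $K-K$ is not dense in $Z$.* Take a norm-one functional $\lambda$ vanishing on $K$, a vector $z$ with $\lambda(z)=1$ and $\|z\|\le2$, and distinct indices $t_1,\dots,t_n$. The functions $\lambda\circ G_{t_i}$ are affine and vanish at $\bar x$. So they are the coordinates of $H(x-\bar x)$ for a square matrix $H$. Write $H=R|H|$ in polar form with $R$ orthogonal, and add $r(R(x-\bar x))_i\,z$ to $G_{t_i}$. All singular values of $H+rR$ are at least $r$. Hence (4.6) holds with $\lambda$ or $-\lambda$.

*Case 2: $K-K$ is dense in $Z$.* Fix $t$, and let $\eta=r\delta/(6\sqrt n)$. By compactness and $K$-lower semicontinuity, there are finitely many points $x^j$ such that each $x\in A$ satisfies $\operatorname{dist}(G_t(x)-G_t(x^j),K)<\eta$ for some $j$. Choose $k_j\in K$ with $\operatorname{dist}(G_t(x^j)+k_j,K)<\eta$, and put $k=\sum_jk_j$. Then $\operatorname{dist}(G_t(x)+k,K)<2\eta$ on $A$.

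Since $\operatorname{int}K=\emptyset$, some point within $\eta$ of $k$ lies outside $K$. Separating it from $K$ gives a norm-one functional $\lambda$, nonnegative on $K$, with $\lambda(k)<\eta$. Thus $\lambda\circ G_t>-3\eta$ on $A$. Choose $z$ with $\lambda(z)=1$ and $\|z\|\le2$.

Do this for $2n$ distinct indices $t$, one for each of the functions $\pm(x-\bar x)_i$, and add $\pm r(x-\bar x)_i\,z$ to the corresponding $G_t$. Outside $U$, one of these functions is at least $\delta/\sqrt n$. This gives (4.6). □

Theorems 4.1 and 4.5(ii) yield a characterization.

**Corollary 4.6.** *Let $2\le\dim A<\infty$ and $Z\ne\{0\}$. The following are equivalent:*

(i) *$\mathcal N$ is σ-porous for every closed convex cone $K\subset Z$;*

(ii) *for every closed convex cone $K\subset Z$, there is a gauge $\varphi$ such that $\mathcal N$ is σ-$\varphi$-porous;*

(iii) *$\dim Z=1$.*

**Remark 4.7.** These results compare with [12] as follows.

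(1) Theorem 4.8 and Corollary 4.9 of [12] are true by Theorem 4.5(i), despite Example 3.1. By Theorems 4.1 and 4.3, they cannot be strengthened in their stated generality to any of the notions in Definition 2.4.

(2) Let $2\le\dim A<\infty$ and let $T$ be infinite. With $K$-convex constraints, σ-porosity holds for every cone $K$. With naturally quasi $K$-convex constraints, every gauge can fail. Thus the weakening of convexity in [12] preserves the category theorem but destroys its quantitative form.

(3) In Theorem 4.1, the space $Z=\mathbb R^2$ has the least possible dimension. If $Y$ is finite-dimensional, no cone with interior points can replace (3.1).

(4) We have not determined whether $\mathcal N$ is always σ-porous when $\operatorname{int}K\ne\emptyset$, or whether it is always σ-upper porous when $Z$ is finite-dimensional.
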